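\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\tolaw}{\overset{\text{law}}{\longrightarrow}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{Vector-valued Generalised Ornstein-Uhlenbeck Processes\\ with a General Drift Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The matrix $\Theta$ in the Langevin equation $dU_s=-\Theta U_s\,ds+dG_s$, with a general stationary increment noise $G$, can be estimated from an algebraic Riccati equation when $\Theta$ and two coefficients of that equation are symmetric and positive definite. We remove these assumptions and allow every matrix whose eigenvalues have positive real parts. Our main result is that the covariances of $U$ and $G$ on an arbitrarily short interval determine $\Theta$, unless some linear combination of the locally averaged coordinates of $U$ has at most $n(n-1)$ frequencies. The underlying frequency bound is attained in every dimension $n$. In particular, if the spectral measure of $U$ has no atoms, then $\Theta$ is identifiable if and only if $\cov(U_0)$ is invertible. We construct an estimator that needs the covariance of the noise only up to a scalar, prove its consistency, and find its limiting distribution. For fractional noise, which may be degenerate, it is asymptotically normal with rate $\sqrt T$ for all Hurst indices.
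\end{abstract}

\section{Introduction}
This article concerns the recovery of the matrix $\Theta\in\R^{n\times n}$ from the stationary solution of the Langevin equation
\begin{equation}\label{langevin}
dU_s=-\Theta U_s\,ds+dG_s,\qquad s\in\R.
\end{equation}
The noise $G$ is any square integrable, mean square continuous process with stationary increments. Of $\Theta$ we ask only that its eigenvalues have positive real parts.

Much is known for particular drivers. General drift matrices are estimated in \cite{BL} for Brownian noise and in \cite{LPV,RH} for L\'evy noise. When the forcing is itself an Ornstein-Uhlenbeck process, the drift is recovered in \cite{Lien} from derivatives of the correlation function. For multivariate fractional noise we mention \cite{DGP}, where the drift is diagonal, and \cite{Lasso}, which treats Lasso estimation in high dimension. Each of these works uses the special structure of its driver.

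For an arbitrary driver, the best results known to us are those of Voutilainen, Viitasaari, Ilmonen, Torres and Tudor \cite{VVITT}. They show that a symmetric positive definite $\Theta$ solves a continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{CARE}
B_h^\top\Theta+\Theta B_h-\Theta C_h\Theta+D_h=0,
\end{equation}
where $C_h=\cov(\int_0^hU_s\,ds)$, $D_h=\cov(G_h)-\cov(U_h-U_0)$, and $B_h$ is computed from the covariance of $U$. If $C_h$ and $D_h$ are positive definite, then \eqref{CARE} identifies $\Theta$, and it leads to an estimator that inherits consistency and a limit law from the covariance estimators \cite[Theorems 2.5, 2.9 and 2.12]{VVITT}. Voutilainen \cite{V} proves the discrete time analogue under the same kind of assumptions. He also derives lagged versions of \eqref{CARE} \cite[Lemma 2.23]{V}, but notes that they are not symmetric CAREs and does not base an estimator on them. In dimension one and in discrete time, the processes for which lagged equations fail to identify the parameter are shown in \cite{VVI} to have sinusoidal covariances.

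Symmetry of $\Theta$ excludes rotation, damped oscillation and one-way influence between coordinates, and the condition $D_h>0$ excludes noise that acts on only some of the coordinates. Without these assumptions the uniqueness theory of symmetric CAREs is not available. For white noise one could appeal to the uniqueness of minimum phase spectral factors. That argument, however, uses all lags, and it does not carry over to a noise whose spectral density fails to commute with $\Theta$, is singular, or does not exist.

We prove that the lagged Riccati equations, on an arbitrarily short interval of lags, nevertheless identify a general $\Theta$. If $A$ is a second solution with eigenvalues in the closed right half-plane, then $A-\Theta$ maps a local average of $U$ to a process with at most $n(n-1)$ frequencies, and this bound is sharp. For processes without spectral atoms it follows that the obvious necessary condition $\cov(U_0)>0$ is also sufficient for identifiability. Under this condition we obtain the consistency and the limit theorem of \cite{VVITT} for all stable drifts, and we allow the scale of the noise to be unknown. For fractional noise we also remove the restriction of the $\sqrt T$-rate in \cite{VVITT} to Hurst indices below $\frac34$. In exchange, we use the covariance of the noise on a short interval, whereas \cite{VVITT} uses the single matrix $\cov(G_h)$. Some additional information is unavoidable, since we show that even the whole function $h\mapsto\cov(G_h)$ does not identify a general drift.

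Several of our tools are borrowed. Kronecker sums are a standard means of locating imaginary eigenvalues in the theory of delay equations \cite{CGN}. The passage from identifiability to asymptotics follows the usual pattern for minimum distance estimators \cite{Millar}. Our convex reformulation combines the standard semidefinite relaxation of quadratic equations \cite{VB} with the idea of a maximal solution of a Riccati inequality \cite{Willems}. Higher order differences as a remedy for long memory go back to \cite{IL}, and are used for the scalar fractional Ornstein-Uhlenbeck process in \cite{BV}. The main new ingredient is the uniqueness argument in Proposition \ref{prop:key}.

Section \ref{sec:main} states the identification theorem, defines the estimator and gives its asymptotics. Its subsections discuss sharpness, computation and Gaussian noise. Section \ref{sec:proofs} contains the proofs.

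\section{Langevin equations with a general drift matrix}\label{sec:main}
Let $\Pos$ be the set of real $n\times n$ matrices whose eigenvalues have positive real parts. Its closure $\overline\Pos$ consists of the matrices whose eigenvalues have non-negative real parts. We write $X^*$ for the conjugate transpose, $\|X\|$ for the Frobenius norm, and $z+X$ for $zI+X$. The notations $X>0$ and $X\ge0$ refer to positive definite and semidefinite Hermitian matrices.

Throughout, $\Theta\in\Pos$, and $G$ is a centred, measurable and mean square continuous process with $G_0=0$ and stationary increments. Stationarity is meant in the weak sense unless we say otherwise, and paths need not be continuous. Since $\E\|G_u\|^2=\mathcal O(1+u^2)$, the integral
\begin{equation}\label{solution}
U_s=\Theta\int_0^\infty e^{-\Theta u}(G_s-G_{s-u})\,du
\end{equation}
converges in mean square, and it is the unique stationary solution of \eqref{langevin}. We denote its covariance and spectral measure by
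\[
\gamma(s)=\E(U_sU_0^\top)=\int_\R e^{i\omega s}\mu(d\omega).
\]

Fix any $h>0$, $t>0$ and integer $m\ge1$. The choice $m=1$ suffices for everything except Corollary \ref{kor:fbm}. With $\nabla X_s=X_{s+h}-X_s$, set
\[
V_s=\int_s^{s+h}\nabla^{m-1}U_u\,du,\qquad \dot V_s=\nabla^mU_s,\qquad Z_s=\nabla^mG_s.
\]
These processes are stationary, the first two are observable, and $\dot V$ is the mean square derivative of $V$. Equation \eqref{langevin} gives
\begin{equation}\label{filtered}
\dot V_s+\Theta V_s=Z_s.
\end{equation}
The spectral measure of $V$ is
\begin{equation}\label{nu}
\nu(d\omega)=\omega^{-2}|e^{i\omega h}-1|^{2m}\mu(d\omega),
\end{equation}
with the factor extended continuously to $\omega=0$. Its covariance $C(s)=\E(V_sV_0^\top)$ is twice continuously differentiable. The covariance of $W_s=(\dot V_s^\top,V_s^\top)^\top$ is
\[
\Gamma(s)=\E(W_sW_0^\top)=\begin{bmatrix}-C''(s)&C'(s)\\-C'(s)&C(s)\end{bmatrix}.
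\]
For $A\in\R^{n\times n}$, the covariance of $\dot V+AV$ is therefore
\begin{equation}\label{RA}
\begin{split}
R_A(s)&=[I\ \ A]\,\Gamma(s)\,[I\ \ A]^\top=AC(s)A^\top+C'(s)A^\top-AC'(s)-C''(s)\\
&=\int_\R e^{i\omega s}(i\omega+A)\,\nu(d\omega)\,(i\omega+A)^*.
\end{split}
\end{equation}
Let $r(s)=\E(Z_sZ_0^\top)$. By \eqref{filtered}, the matrix $A=\Theta$ solves the system of Riccati equations
\begin{equation}\label{system}
R_A(s)=r(s),\qquad s\in[0,t].
\end{equation}

\begin{rem}
For $m=1$ and symmetric $A$, the equation at $s=0$ is \eqref{CARE}, and the others are those of \cite[Lemma 2.23]{V}. The system involves the covariances of $U$ and $G$ only on $[0,t+mh]$, which may be as short as we wish. If $G$ has uncorrelated components and $v(s)=\cov(G_s)$, then
\begin{equation}\label{rv}
r(s)=-\frac12\sum_{k=-m}^m(-1)^k\binom{2m}{m+k}v(s+kh).
\end{equation}
\end{rem}

The \emph{frequencies} of a stationary process are the points in the support of its spectral measure, with $\omega$ and $-\omega$ counted separately. A process with finitely many frequencies is a finite sum of sinusoids with random coefficients. The following is our main theorem.

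\begin{theorem}\label{main1}
Let $A\in\R^{n\times n}$ have no eigenvalue in common with $-\Theta$, as is the case for all $A\in\overline\Pos$. If $A$ solves \eqref{system}, then the process $(A-\Theta)V$ has at most $n(n-1)$ frequencies, and $R_A=r$ on the whole real line.
\end{theorem}

\begin{defi}
The process $V$ is non-degenerate if $a^\top V$ has infinitely many frequencies for every non-zero $a\in\R^n$.
\end{defi}

\begin{kor}\label{kor:iff}
If $V$ is non-degenerate, then $\Theta$ is the only solution of \eqref{system} in $\overline\Pos$. If $\mu$ has no atoms, in particular if $\gamma(s)\to0$ as $s\to\infty$, then the following are equivalent:
\begin{itemize}
\item[(1)] $\gamma(0)>0$;
\item[(2)] $V$ is non-degenerate;
\item[(3)] $\Theta$ is the only solution of \eqref{system} in $\overline\Pos$.
\end{itemize}
If $\gamma(0)$ is singular, then the same pair $(U,G)$ satisfies \eqref{langevin} for infinitely many matrices in $\Pos$, so that no method can identify the drift.
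\end{kor}

We turn to estimation. Suppose that $r=\sigma^2r_0$, where $r_0$ is known on $[0,t]$ and $\sigma>0$ is unknown. Let $\Hil=L^2([0,t];\R^{n\times n})$, and write $\|\cdot\|_2$ for the $L^2([0,t])$ norm of matrix functions of any size. Let $\hat\Gamma_T$ be any square integrable estimator of $\Gamma$ on $[0,t]$, and put $\hat R_{T,A}=[I\ \ A]\,\hat\Gamma_T\,[I\ \ A]^\top$.

\begin{defi}\label{def:est}
The estimator $\hat\vartheta_T=(\hat\Theta_T,\hat\sigma_T^2)$ of $\vartheta=(\Theta,\sigma^2)$ is any measurable minimiser of
\[
\|\hat R_{T,A}-c\,r_0\|_2^2,\qquad (A,c)\in\overline\Pos\times\R.
\]
If the minimum is not attained, we put $\hat\vartheta_T=0$.
\end{defi}

Its error is governed by the two quantities
\[
\eta_T=\|\hat\Gamma_T-\Gamma\|_2,\qquad e_T=\hat R_{T,\Theta}-r\in\Hil,
\]
which satisfy $\|e_T\|_2\le(1+\|\Theta\|^2)\eta_T$, and by the linear map $J:\R^{n\times n}\times\R\to\Hil$,
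\[
J(\Delta,b)=\Delta(C\Theta^\top-C')+(C'+\Theta C)\Delta^\top-b\,r_0.
\]

\begin{theorem}\label{main2}
Let $V$ be non-degenerate. Then $J$ is injective. Set $L=-(J^*J)^{-1}J^*$, where $J^*$ is the adjoint of $J$. There are non-random constants $\eta_0,K>0$, independent of $T$, such that on the event $\{\eta_T\le\eta_0\}$
\begin{equation}\label{expansion}
\|\hat\vartheta_T-\vartheta\|\le K\|e_T\|_2,\qquad
\|\hat\vartheta_T-\vartheta-Le_T\|\le K\eta_T\|e_T\|_2.
\end{equation}
Consequently:
\begin{itemize}
\item[(1)] If $\eta_T\to0$ in probability, or almost surely, then $\hat\vartheta_T\to\vartheta$ in the same sense.
\item[(2)] If $\eta_T\to0$ in probability and $l(T)e_T\tolaw X$ in $\Hil$ for some rate function $l$, then
\[
l(T)(\hat\vartheta_T-\vartheta)\tolaw LX.
\]
\end{itemize}
\end{theorem}

\begin{rem}\label{rem:sample}
The restriction of $\Gamma$ to $[0,t]$ is a bounded linear function of $\gamma\in L^2([0,t+mh])$. Thus any estimator of $\gamma$ gives an estimator of $\Gamma$, and the uniform convergence assumptions of \cite[Theorems 2.9 and 2.12]{VVITT} on $[0,t+mh]$, with $l(T)\to\infty$, imply those of (1) and (2). One can also take
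\begin{equation}\label{sample}
\hat\Gamma_T(s)=\frac1T\int_0^TW_{u+s}W_u^\top\,du.
\end{equation}
If $U$ is strictly stationary and ergodic, then $\eta_T\to0$ almost surely, by the ergodic theorem for Bochner integrable functions. Moreover, \eqref{filtered} gives
\begin{equation}\label{eT}
e_T(s)=\frac1T\int_0^TZ_{u+s}Z_u^\top\,du-r(s).
\end{equation}
Hence the limit theorem required in (2) concerns the noise alone.
\end{rem}

\begin{rem}
If $\sigma$ is known, one fixes $c=\sigma^2$ and $b=0$. Lemma \ref{lemma:scale} below is then not needed, and the same proof gives Theorem \ref{main2} whenever each $a^\top V$, $a\ne0$, has more than $n(n-1)$ frequencies.
\end{rem}

\subsection{On the sharpness of the results}\label{subsec:sharp}
Some condition on the eigenvalues is needed in Theorem \ref{main1}, since for $n=1$ the number $-\Theta$ solves \eqref{system}. The frequency bound cannot be lowered either.

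\begin{prop}\label{prop:sharp}
For all $n\ge2$, $h>0$ and $m\geq 1$, there are $\Theta,A\in\Pos$ and a Gaussian noise $G$ such that $R_A=r$ on $\R$ and $(A-\Theta)V$ has exactly $n(n-1)$ frequencies.
\end{prop}

Positive lags are also indispensable. Let $n=2$, $m=1$, $\Theta=I$, and let $G$ be a standard Brownian motion. Then $\gamma(s)=\frac12e^{-|s|}I$, so $C'(0)=0$ and $C(0)$ is a multiple of $I$. By \eqref{RA}, $R_A(0)$ depends on $A$ only through $AA^\top$. Every rotation $A$ by an angle in $(-\frac\pi2,\frac\pi2)$ belongs to $\Pos$, and $U$ solves the Langevin equation with drift $A$ and noise
\[
G^A_s=U_s-U_0+A\int_0^sU_u\,du.
\]
All these noises satisfy $\cov(G^A_h)=hI$ for every $h>0$. Thus $U$ and the function $h\mapsto\cov(G_h)$ together do not determine a general drift.

Finally, we gain new cases even among symmetric drifts. Let $\Theta=\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$, let $G^{(1)}$ be a Brownian motion, and let $G^{(2)}=0$. The lower right entry of $D_h$ is never positive, so the assumption $D_h>0$ of \cite{VVITT} fails for every $h$. Corollary \ref{kor:fbm} below applies to this model.

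\subsection{On the computation of the solution}\label{subsec:convex}
The contrast in Definition \ref{def:est} is a quartic polynomial and need not be convex. For a noise of full rank, the correct solution can still be located by convex optimisation. For a symmetric $n^2\times n^2$ matrix $M$, indexed by pairs, define
\[
\Psi_M(X)_{ij}=\sum_{k,l}M_{(i,k),(j,l)}X_{kl},\qquad
R_{A,M}=\Psi_M(C)+C'A^\top-AC'-C''.
\]
If $M=\vect(A)\vect(A)^\top$, then $\Psi_M(X)=AXA^\top$ and $R_{A,M}=R_A$. Define $\hat R_{T,A,M}$ in the same way from the four blocks of $\hat\Gamma_T$. Both functions are affine in $(A,M)$. The set
\[
\mathcal K=\{(A,M,c):M\ge\vect(A)\vect(A)^\top,\ c\in\R\}
\]
is closed and convex, and by a Schur complement it is given by a linear matrix inequality. Put $x_0=(\Theta,\vect(\Theta)\vect(\Theta)^\top,\sigma^2)$.

\begin{theorem}\label{theo:convex}
Suppose that the absolutely continuous part of the spectral measure of $Z$ has an almost everywhere invertible density. Then there is $t_0\ge0$ such that the following hold for $t>t_0$.
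\begin{itemize}
\item[(1)] The point $x_0$ is the unique maximiser of $\tr A$ over $\mathcal K$ subject to $R_{A,M}=c\,r_0$ on $[0,t]$.
\item[(2)] If $\lambda_T\to\infty$ and $\lambda_T\eta_T\to0$ in probability, then the convex function
\[
\lambda_T\|\hat R_{T,A,M}-c\,r_0\|_2-\tr A
\]
attains its minimum on $\mathcal K$ with probability tending to one, and its minimisers converge to $x_0$ in probability.
\end{itemize}
Any $t_0\geq 0$ such that $r$ is real analytic on $(t_0,\infty)$ has this property.
\end{theorem}

\begin{rem}
The Hessian of $\|R_A-c\,r_0\|_2^2$ at $\vartheta$ is $2J^*J>0$, and the coefficients of this polynomial are estimated with error $\mathcal O(\eta_T)$. Hence, for small $\eta_T$, the contrast of Definition \ref{def:est} is strictly convex on a fixed ball around $\vartheta$, and $\hat\vartheta_T$ is its only critical point there. Item (2) supplies a starting point in this ball with probability tending to one.
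\end{rem}

\subsection{Application to Gaussian noise}\label{subsec:gauss}
Here $\hat\Gamma_T$ is given by \eqref{sample}. Because of \eqref{eT}, we need none of the smoothness and decay conditions on $\gamma$ that are used in \cite[Theorem 2.20]{VVITT}.

\begin{theorem}\label{theo:gauss}
Let $G$ be Gaussian. If $\int_\R\|r(s)\|^2ds<\infty$ and $\cov(V_0)>0$, then $\sqrt T(\hat\vartheta_T-\vartheta)\tolaw LX$, where $X$ is the centred Gaussian element of $\Hil$ with
\begin{equation}\label{covX}
\E[X_{ij}(s)X_{kl}(s')]=\int_\R\big[r_{ik}(x+s-s')r_{jl}(x)+r_{il}(x+s)r_{jk}(x-s')\big]dx.
\end{equation}
\end{theorem}

\begin{kor}\label{kor:fbm}
Let $G=\sigma\Sigma B^H$, where $\Sigma\in\R^{n\times d}$ is known and $B^H$ consists of $d$ independent fractional Brownian motions with known Hurst indices $H_1,\dots,H_d\in(0,1)$. Take $m=2$. If
\begin{equation}\label{kalman}
\rank[\Sigma,\Theta\Sigma,\dots,\Theta^{n-1}\Sigma]=n,
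\end{equation}
then $\sqrt T(\hat\vartheta_T-\vartheta)$ converges in law to a centred Gaussian vector. If \eqref{kalman} fails, then $\Theta$ is not identifiable.
\end{kor}

If $\Sigma$ has rank $n$, then \eqref{kalman} holds for every $\Theta$, and Theorem \ref{theo:convex} applies with $t_0=2h$.

\section{Proofs}\label{sec:proofs}
We prove the identification results in Subsection \ref{proof1} and the asymptotics of the estimator in Subsection \ref{proof2}. Subsections \ref{proof3}--\ref{proof5} treat sharpness, the convex problem and Gaussian noise.

\subsection{Proofs of Theorem \ref{main1} and Corollary \ref{kor:iff}}\label{proof1}
Let $\tau=\tr\nu$ and write $\nu(d\omega)=f(\omega)\tau(d\omega)$, where $f(\omega)\ge0$ and $\tr f(\omega)=1$. An identity between covariances on a bounded interval does not give an identity between spectral measures. The following notion takes its place. We write $\hat\varphi(\omega)=\int e^{i\omega s}\varphi(s)ds$, and polynomials may have complex coefficients.

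\begin{defi}
A measurable function $g:\R\to\mathbb C$ of at most polynomial growth is negligible if there is a non-zero polynomial $q$ such that
\begin{equation}\label{negl}
\int_\R\hat\varphi\,q\,g\,d\tau=0\qquad\text{for all }\varphi\in C_c^\infty((-t,t)).
\end{equation}
For matrix functions, $X\equiv Y$ means that all entries of $X-Y$ are negligible.
\end{defi}

\begin{lemma}\label{lemma:negl}
\begin{itemize}
\item[(a)] Sums and polynomial multiples of negligible functions are negligible. If $qg$ is negligible for a non-zero polynomial $q$, then so is $g$.
\item[(b)] A function that vanishes $\tau$-almost everywhere outside a finite set is negligible.
\item[(c)] A non-negative negligible function vanishes $\tau$-almost everywhere outside a finite set.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\omega\hat\varphi$ is the transform of $i\varphi'$, relation \eqref{negl} persists when $q$ is multiplied by a polynomial. This gives (a). For (b), let $q$ vanish on the finite set. For (c), let $\varphi\in C_c^\infty((-t/2,t/2))$. Then $|\hat\varphi|^2$ is the transform of a function in $C_c^\infty((-t,t))$, and so $\int|\hat\varphi|^2|q|^2g\,d\tau=0$. For any given $\omega$ we can choose $\varphi$ with $\hat\varphi(\omega)\ne0$. Hence the measure $|q|^2g\,d\tau$ vanishes near every point, and $g=0$ almost everywhere outside the zeros of $q$.
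\end{proof}

By (a), a relation $X\equiv Y$ may be multiplied on either side by a polynomial matrix. A square polynomial factor whose determinant is not identically zero may be cancelled, by multiplying with its adjugate.

We call a pair $(S,\Delta)$ of real $n\times n$ matrices \emph{admissible} if, for some $w_0\in\mathbb C$, the matrices $S+w_0\Delta$ and $-(S-w_0\Delta)$ have no common eigenvalue.

\begin{lemma}\label{lemma:bezout}
Let $(S,\Delta)$ be admissible and let $p(z,w)=\det(z+S+w\Delta)$. Then the set
\[
\mathcal Z=\{(z,w)\in\mathbb C^2:p(z,w)=p(-z,-w)=0\}
\]
has at most $n(n-1)$ points.
\end{lemma}
\begin{proof}
If $(z,w)\in\mathcal Z$, then $-z$ is an eigenvalue of $S+w\Delta$ and $z$ is an eigenvalue of $S-w\Delta$. The eigenvalues of a Kronecker sum are the pairwise sums of eigenvalues, so
\[
\det\big((S+w\Delta)\otimes I+I\otimes(S-w\Delta)\big)=0.
\]
The left side is a polynomial in $w$ that does not vanish at $w_0$. Thus only finitely many $w$ occur, each with at most $n$ values of $z$, and $\mathcal Z$ is finite. Now $\mathcal Z$ is the common zero set of $p$, which has degree $n$, and of $p(z,w)-(-1)^np(-z,-w)$, which has degree at most $n-1$. As $\mathcal Z$ is finite, these two polynomials have no non-constant common factor. B\'ezout's theorem gives the bound.
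\end{proof}

The next result handles both the system \eqref{system} and its linearisation.

\begin{prop}\label{prop:key}
Let $(S,\Delta)$ be admissible, and set
\[
\Lambda(\omega)=\Delta f(\omega)(i\omega+S)^*+(i\omega+S)f(\omega)\Delta^\top.
\]
If $\int e^{i\omega s}\Lambda(\omega)\tau(d\omega)=0$ for $|s|<t$, then $\Lambda=0$ $\tau$-almost everywhere, and $\Delta V$ has at most $n(n-1)$ frequencies.
\end{prop}
\begin{proof}
For real $\omega$, put
\[
\delta(\omega)=\det(i\omega+S),\quad
N(\omega)=\overline{\delta(\omega)}\,\Delta\operatorname{adj}(i\omega+S),\quad
F(\omega)=(i\omega+S)f(\omega)(i\omega+S)^*.
\]
Then $\delta$ is a non-zero polynomial, $N$ and $N^*$ are polynomial matrices, $F\ge0$, and $N(\omega)(i\omega+S)=|\delta(\omega)|^2\Delta$. The hypothesis gives $\Lambda\equiv0$, and therefore
\begin{equation}\label{intertwine}
NF+FN^*=|\delta|^2\Lambda\equiv0.
\end{equation}

\emph{Step 1: $N^nF(N^*)^n\equiv0$.} Factor the characteristic polynomial as
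\[
\det(x-N(\omega))=x^k\chi(\omega,x),
\]
where $0\le k\le n$, $\chi$ is a polynomial, and $\chi(\cdot,0)$ is not identically zero. Iterating \eqref{intertwine} gives $N^jF\equiv F(-N^*)^j$ for all $j$. By the Cayley-Hamilton theorem,
\begin{equation}\label{CH}
0=N^k\chi(\omega,N)F\equiv F(-N^*)^k\chi(\omega,-N^*).
\end{equation}
We claim that $\det\chi(\omega,-N(\omega)^*)$ is not identically zero. Suppose that it vanishes at a real $\omega$ with $\delta(\omega)\chi(\omega,0)\ne0$. Then some eigenvalue $x$ of $-N(\omega)^*$ is a root of $\chi(\omega,\cdot)$. Thus $x$ is a non-zero eigenvalue of
\[
N(\omega)=|\delta(\omega)|^2\Delta(i\omega+S)^{-1}.
\]
Also, $-x$ is an eigenvalue of the transpose of $N(\omega)^*$. Since $S$ and $\Delta$ are real, this transpose equals $|\delta(\omega)|^2\Delta(-i\omega+S)^{-1}$. With $w=-|\delta(\omega)|^2/x$, these two facts read $p(i\omega,w)=0$ and $p(-i\omega,-w)=0$. By Lemma \ref{lemma:bezout} this happens for only finitely many $\omega$, which proves the claim. Cancelling the last factor in \eqref{CH} gives $F(N^*)^k\equiv0$, and Step 1 follows.

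\emph{Step 2: $\Delta V$ has finitely many frequencies.} Suppose that $N^jF(N^*)^j\equiv0$ for some $j\ge2$. The trace of this matrix is $\|N^jF^{1/2}\|^2$. By Lemma \ref{lemma:negl}(c), $N^jF^{1/2}$ vanishes almost everywhere outside a finite set. So does $N^jF$, and hence $N^jF\equiv0$ by Lemma \ref{lemma:negl}(b). Now \eqref{intertwine} gives
\[
N^{j-1}F(N^*)^{j-1}=N^{j-1}(FN^*)(N^*)^{j-2}\equiv-N^jF(N^*)^{j-2}\equiv0.
\]
Descending from $j=n$, we arrive at $|\delta|^4\Delta f\Delta^\top=NFN^*\equiv0$. By Lemma \ref{lemma:negl}(a) and (c), $\Delta f^{1/2}$ vanishes almost everywhere outside a finite set. This proves Step 2, and it shows that the measure $\Lambda\,d\tau$ has finite support. Its Fourier transform is an entire function that vanishes on an interval. Hence $\Lambda=0$ almost everywhere.

\emph{Step 3: counting the frequencies.} Let $\omega$ be a frequency of $\Delta V$. By Step 2, $\omega$ is an atom of $\tau$, $\Delta f(\omega)\Delta^\top\ne0$, and $\Lambda(\omega)=0$. Write $f(\omega)=YY^*$, where $Y$ has full column rank, and put $P=(i\omega+S)Y$ and $Q=\Delta Y\ne0$. The equation $\Lambda(\omega)=0$ says that $PQ^*+QP^*=0$, that is,
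\[
(P+Q)(P+Q)^*=(P-Q)(P-Q)^*.
\]
Consequently $P+Q=(P-Q)O$ for a unitary matrix $O$, and $O\ne I$ because $Q\ne0$. Let $y$ be an eigenvector of $O$ with eigenvalue $\lambda\ne1$. Then $(1-\lambda)Py+(1+\lambda)Qy=0$, or
\[
(i\omega+S+w\Delta)Yy=0,\qquad w=\frac{1+\lambda}{1-\lambda}\in i\R.
\]
Since $Yy\ne0$, we have $p(i\omega,w)=0$, and complex conjugation gives $p(-i\omega,-w)=0$. Thus $(i\omega,w)\in\mathcal Z$. Different frequencies give different points of $\mathcal Z$, so Lemma \ref{lemma:bezout} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $S=\frac12(A+\Theta)$ and $\Delta=A-\Theta$. This pair is admissible with $w_0=\frac12$. Inserting $A=S+\frac12\Delta$ and $\Theta=S-\frac12\Delta$ in \eqref{RA}, we find
\[
R_A(s)-r(s)=R_A(s)-R_\Theta(s)=\int_\R e^{i\omega s}\Lambda(\omega)\tau(d\omega).
\]
The left side vanishes on $[0,t]$. It also vanishes on $[-t,0]$, because replacing $s$ by $-s$ transposes a covariance. Both assertions now follow from Proposition \ref{prop:key}.
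\end{proof}

\begin{proof}[Proof of Corollary \ref{kor:iff}]
If $A\in\overline\Pos$ solves \eqref{system} and $a^\top$ is a row of $A-\Theta$, then $a^\top V$ has finitely many frequencies by Theorem \ref{main1}. Non-degeneracy forces $a=0$. This proves the first assertion, and that (2) implies (3).

Suppose that $\mu$ has no atoms. This holds if $\gamma$ vanishes at infinity, since $\mu(\{\omega\})$ is the limit of $\frac1{2x}\int_{-x}^xe^{-i\omega s}\gamma(s)ds$ as $x\to\infty$. If $\gamma(0)>0$ and $a\ne0$, then $a^\top\mu a$ is a non-zero measure without atoms. The factor in \eqref{nu} has countably many zeros, so $a^\top\nu a$ is also non-zero and without atoms. Its support is thus infinite, and (1) implies (2).

Finally, if $\gamma(0)a=0$ with $a\neq0$, then $a^\top U_s=0$ almost surely for every $s$. Hence $(U,G)$ satisfies \eqref{langevin} with the drift $\Theta+\varepsilon aa^\top$, which lies in $\Pos$ for all small $\varepsilon$ and solves \eqref{system}. This proves the last assertion, and that (3) implies (1).
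\end{proof}

\subsection{Proof of Theorem \ref{main2}}\label{proof2}
In this subsection $V$ is non-degenerate. In particular, $C(0)>0$. The letter $K$ denotes constants that may change from line to line. We first show that the scale is determined by the term of highest order.

\begin{lemma}\label{lemma:scale}
Let $Y=-\beta C''+\mathcal L_1(C')+\mathcal L_0(C)$, where $\beta\in\R$ and $\mathcal L_0,\mathcal L_1$ are linear maps on $\R^{n\times n}$, and suppose that $Y(-s)=Y(s)^\top$. If $Y=c\,r_0$ on $[0,t]$, then $c=\beta\sigma^2$.
\end{lemma}
\begin{proof}
The function $Y-c\sigma^{-2}R_\Theta$ vanishes on $[-t,t]$. Its vectorisation is the Fourier transform of $P(\omega)\vect f(\omega)\,\tau(d\omega)$, where
\[
P(\omega)=(\beta-c\sigma^{-2})\omega^2I_{n^2}+\omega P_1+P_0
\]
with constant matrices $P_0,P_1$. Thus $P\vect f\equiv0$. If $c\ne\beta\sigma^2$, then $\det P$ is a non-zero polynomial, and so $f\equiv0$. Then $\tr f=1$ is negligible, and $\tau$ has finite support by Lemma \ref{lemma:negl}(c). This contradicts non-degeneracy.
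\end{proof}

For $x=(A,c)$, put $\Phi(x)=R_A-c\,r_0$ and $\rho(x)=\|x-\vartheta\|+\|A-\Theta\|^2$. Note that
\begin{equation}\label{taylor}
\Phi(x)=J(x-\vartheta)+(A-\Theta)C(A-\Theta)^\top.
\end{equation}

\begin{lemma}\label{lemma:lower}
The map $J$ is injective, and there is $\kappa>0$ such that
\begin{align}
\|\Psi_M(C)-c\,r_0\|_2&\ge\kappa(\tr M+|c|)&&\text{for }M\ge0,\ c\in\R,\label{coercive}\\
\|\Phi(x)\|_2&\ge\kappa\rho(x)&&\text{for }x\in\overline\Pos\times\R.\label{lower}
\end{align}
\end{lemma}
\begin{proof}
Suppose that $J(\Delta,b)=0$. Lemma \ref{lemma:scale}, with $Y=J(\Delta,0)$ and $\beta=0$, gives $b=0$. The function $J(\Delta,0)$ then vanishes on $[-t,t]$, and it is the Fourier transform of $\Lambda\,d\tau$ with $S=\Theta$. The pair $(\Theta,\Delta)$ is admissible with $w_0=0$. Proposition \ref{prop:key} and non-degeneracy give $\Delta=0$.

By homogeneity and compactness, \eqref{coercive} follows if its left side vanishes only at $(M,c)=0$. Write $M=\sum_k\vect(E_k)\vect(E_k)^\top$. If $\sum_kE_kCE_k^\top=c\,r_0$ on $[0,t]$, then $c=0$ by Lemma \ref{lemma:scale}. Evaluating at $s=0$ and using $C(0)>0$, we get $E_k=0$ for all $k$.

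For \eqref{lower}, suppose that $\Phi(A,c)=0$ with $A\in\overline\Pos$. Then $c=\sigma^2$ by Lemma \ref{lemma:scale}, and $A=\Theta$ by Corollary \ref{kor:iff}. Hence $\|\Phi\|_2/\rho$ is continuous and positive on the closed set $\overline\Pos\times\R$ with the point $\vartheta$ removed. Its lower limit at $\vartheta$ is positive by \eqref{taylor} and the injectivity of $J$. Its lower limit at infinity is positive too, since $\rho(x)\le K(1+\|A\|^2+|c|)$, while \eqref{coercive} gives
\[
\|\Phi(x)\|_2\ge\kappa(\|A\|^2+|c|)-K(1+\|A\|).
\]
Thus \eqref{lower} holds after decreasing $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Put $\hat\Phi_T(x)=\hat R_{T,A}-c\,r_0$. The difference $\hat\Phi_T(x)-\Phi(x)$ equals $[I\ \ A](\hat\Gamma_T-\Gamma)[I\ \ A]^\top$, and it is $e_T$ at $A=\Theta$. Expanding around $\Theta$ gives
\begin{equation}\label{perturb}
\|\hat\Phi_T(x)-\Phi(x)-e_T\|_2\le K\eta_T\rho(x).
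\end{equation}
Let $\eta_T\le\eta_0$ with $\eta_0$ small. By \eqref{lower} and \eqref{perturb},
\[
\|\hat\Phi_T(x)\|_2\ge\tfrac\kappa2\rho(x)-\|e_T\|_2,\qquad x\in\overline\Pos\times\R.
\]
The minimum is therefore attained. Since $\|\hat\Phi_T(\hat\vartheta_T)\|_2\le\|\hat\Phi_T(\vartheta)\|_2=\|e_T\|_2$, we obtain $\rho(\hat\vartheta_T)\le4\|e_T\|_2/\kappa$. This gives the first bound in \eqref{expansion}.

In particular $\hat\vartheta_T-\vartheta=\mathcal O(\eta_T)$. After decreasing $\eta_0$, the point $\hat\vartheta_T$ lies in the open set $\Pos\times\R$. Hence $\hat J^*\hat\Phi_T(\hat\vartheta_T)=0$, where $\hat J$ is the derivative of $\hat\Phi_T$ at $\hat\vartheta_T$. As $\hat J=J+\mathcal O(\eta_T)$, it follows that
\[
J^*\hat\Phi_T(\hat\vartheta_T)=\mathcal O(\eta_T\|e_T\|_2).
\]
On the other hand, \eqref{taylor} and \eqref{perturb} give
\[
\hat\Phi_T(\hat\vartheta_T)=e_T+J(\hat\vartheta_T-\vartheta)+\mathcal O(\eta_T\|e_T\|_2).
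\]
Applying $(J^*J)^{-1}J^*$ yields the second bound in \eqref{expansion}. Item (1) follows from the first bound. Item (2) follows from the second, by the continuity of $L$ and Slutsky's theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{proof3}
We construct a polynomial $p$ with $n(n-1)$ purely imaginary zeros and then realise it as a determinant. For this we use \cite[Proposition 3.1(a)]{Beauville}, which holds over any field: if a smooth projective plane curve of degree $n$ and genus $g$ carries a line bundle of degree $g-1$ without non-zero sections, then its equation is the determinant of an $n\times n$ matrix of linear forms.

A smooth real plane curve with a real point carries such a bundle over $\R$. Indeed, it has infinitely many real points, and by the Riemann-Roch theorem a real divisor of degree $2g-1$ has a $g$-dimensional space of sections. Subtracting a real point that is not a base point lowers this dimension by one, and we do so $g$ times.

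\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let
\[
p_1(z)=\tfrac12\big((z+1)^n+(z-1)^n\big),\qquad p_2(z)=\tfrac12\big((z+1)^n-(z-1)^n\big).
\]
These polynomials have simple, purely imaginary roots $ia_1,\dots,ia_n$ and $ib_1,\dots,ib_{n-1}$. Each set of roots is symmetric about the origin, and the two sets are disjoint. Choose a real $\beta\ne1$ such that the $n(n-1)$ numbers $\omega_{jk}=(b_k-\beta a_j)/(1-\beta)$ are distinct. For $\alpha\in(0,1)$, put
\[
p(z,w)=p_1(z+w)+\alpha p_2(z+\beta w).
\]
With $w_{jk}=i(a_j-\omega_{jk})$, both terms vanish at $(i\omega_{jk},w_{jk})$. These points form complex conjugate pairs, and no $\omega_{jk}$ is zero.

We choose $\alpha$ so that the projective curve $p=0$ is smooth. In the coordinates $\xi=z+w$ and $\zeta=z+\beta w$, an affine singular point satisfies $p_1'(\xi)=p_2'(\zeta)=0$, hence $p_2(\zeta)\neq0$ and $\alpha=-p_1(\xi)/p_2(\zeta)$. This excludes finitely many $\alpha$. With the homogenising variable $y$, the equation reads $\xi^n+n\alpha y\zeta^{n-1}+\mathcal O(y^2)=0$. So there is one point at infinity, and it is real and smooth.

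By the result above, $p(z,w)=\det(M_0+zM_1+wM_2)$ with real $n\times n$ matrices. The coefficient of $z^n$ shows that $\det M_1=1$. Hence $p(z,w)=\det(z+S+w\Delta)$ with $S=M_1^{-1}M_0$ and $\Delta=M_1^{-1}M_2$. A root of $p(\cdot,0)$ satisfies $(1+\alpha)|z+1|^n=(1-\alpha)|z-1|^n$, and so it has negative real part. Thus $S\in\Pos$.

Choose non-zero vectors $u_{jk}$ with
\[
(i\omega_{jk}+S+w_{jk}\Delta)u_{jk}=0,
\]
taking conjugate vectors at conjugate points. Since $S\in\Pos$, we have $\Delta u_{jk}\ne0$. After multiplying $S$, $\Delta$ and all $\omega_{jk}$ by a common positive number, we may assume that no $h\omega_{jk}$ is a multiple of $2\pi$. Let $U$ be a real centred stationary Gaussian process with spectral measure $\mu=\sum_{j,k}u_{jk}u_{jk}^*\delta_{\omega_{jk}}$. Take $\varepsilon>0$ so small that $\Theta=S-\varepsilon\Delta$ and $A=S+\varepsilon\Delta$ belong to $\Pos$, and let $G_s=U_s-U_0+\Theta\int_0^sU_u\,du$. We have
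\[
(i\omega_{jk}+S\pm\varepsilon\Delta)u_{jk}=(\pm\varepsilon-w_{jk})\Delta u_{jk},
\]
and the two scalar factors have the same modulus because $w_{jk}\in i\R$. By \eqref{RA}, $R_A=R_\Theta$ on $\R$. The frequencies of $(A-\Theta)V$ are exactly the numbers $\omega_{jk}$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:convex}}\label{proof4}
By \eqref{RA} with $A=\Theta$, the absolutely continuous part of $\nu$ has a density $g$ with $g(\omega)>0$ almost everywhere. In particular, $V$ is non-degenerate.

The tuples $(\beta,A,M,c)$ for which $\Psi_M(C)+C'A^\top-AC'-\beta C''-c\,r_0$ vanishes on $[0,t]$ form a finite dimensional linear space that decreases with $t$. It is therefore constant for $t$ larger than some $t_0$. For such $t$, the constraint $R_{A,M}=c\,r_0$ extends to $[0,\infty)$, and by transposition to $\R$. If $r$ is real analytic on $(t_0,\infty)$, then so is $C$, because $R_\Theta=r$ is a linear differential equation for $C$ with constant coefficients. The constraint then extends to $\R$ for every $t>t_0$ by analytic continuation.

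\begin{proof}[Proof of Theorem \ref{theo:convex}]
\textbf{Item (1).} The point $x_0$ is feasible. Let $(A,M,c)$ be any feasible point, and write
\[
M=\vect(A)\vect(A)^\top+\sum_k\vect(E_k)\vect(E_k)^\top.
\]
Lemma \ref{lemma:scale} gives $c=\sigma^2$. The constraint holds on $\R$, so the corresponding spectral measures agree. Their absolutely continuous parts give
\begin{equation}\label{densities}
(i\omega+\Theta)g(i\omega+\Theta)^*=(i\omega+A)g(i\omega+A)^*+\sum_kE_kgE_k^\top
\end{equation}
almost everywhere. Taking determinants, we get $|\det(i\omega+A)|\le|\det(i\omega+\Theta)|$ almost everywhere. For $\alpha\in\mathbb C$ we have the elementary formula
\[
\lim_{x\to\infty}\int_{-x}^x\log\frac{|i\omega+\alpha|^2}{\omega^2}\,d\omega=2\pi|\operatorname{Re}\alpha|.
\]
If $\alpha_1,\dots,\alpha_n$ are the eigenvalues of $A$, it follows that
\[
0\le\frac1{2\pi}\int_\R\log\frac{|\det(i\omega+\Theta)|^2}{|\det(i\omega+A)|^2}\,d\omega
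=\tr\Theta-\sum_j|\operatorname{Re}\alpha_j|\le\tr\Theta-\tr A.
\]
Thus $x_0$ is a maximiser. If $\tr A=\tr\Theta$, then $A\in\overline\Pos$ and the integrand vanishes almost everywhere. If $0\le X\le Y$, $Y>0$ and $\det X=\det Y$, then $X=Y$. Hence the last sum in \eqref{densities} vanishes, and all $E_k$ are zero. So $A$ solves \eqref{system}, and $A=\Theta$ by Corollary \ref{kor:iff}.

\textbf{Item (2).} By passing to almost surely convergent subsequences, it suffices to argue along a sequence with $\lambda_T\to\infty$ and $\lambda_T\eta_T\to0$. On $\mathcal K$ we have $\|A\|^2\le\tr M$. Put $y=\tr M+|c|$. By \eqref{coercive}, for large $T$,
\[
\|\hat R_{T,A,M}-c\,r_0\|_2-\lambda_T^{-1}\tr A\ge\tfrac\kappa2y-K(1+\sqrt y).
\]
At $x_0$ the left side is at most $\|e_T\|_2$. Hence minimisers $(A_T,M_T,c_T)$ exist and stay bounded. They satisfy
\[
\lambda_T\|\hat R_{T,A_T,M_T}-c_Tr_0\|_2-\tr A_T\le\lambda_T\|e_T\|_2-\tr\Theta.
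\]
As $\lambda_T\to\infty$ and $\lambda_T\|e_T\|_2\to0$, every limit point is feasible in (1) and has $\tr A\ge\tr\Theta$. It must therefore be $x_0$.
\end{proof}

\subsection{Proofs related to Gaussian noise}\label{proof5}
We use two known results. By the continuous time Breuer-Major theorem \cite{CNN}, if $\xi$ is a scalar centred stationary Gaussian process with continuous and square integrable covariance, then $T^{-1/2}\int_0^T(\xi_u^2-\E\xi_0^2)du$ is asymptotically normal. By the Peccati-Tudor theorem \cite{PT}, a vector with components in the second Wiener chaos is asymptotically normal if each component is and the covariance matrix converges.

\begin{proof}[Proof of Theorem \ref{theo:gauss}]
Since $r$ is square integrable, the spectral measure of $Z$ is absolutely continuous. By \eqref{RA} with $A=\Theta$, so is $\nu$. Together with $\cov(V_0)>0$, this shows that $V$ is non-degenerate. Moreover, $\Gamma(s)\to0$ as $|s|\to\infty$ by the Riemann-Lebesgue lemma.

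Let $X_T=\sqrt Te_T$. By \eqref{eT} and Wick's formula, the covariance kernel of $X_T$ is given by \eqref{covX} with the extra factor $(1-|x|/T)_+$ in the integrand. The same formula for $W$ in place of $Z$, together with $\Gamma(s)\to0$, gives $\E\eta_T^2\to0$. By Theorem \ref{main2}, it remains to prove that $X_T\tolaw X$ in $\Hil$.

By the Cauchy-Schwarz inequality and dominated convergence, the kernels of $X_T$ are uniformly bounded and converge pointwise to \eqref{covX}. The limit kernel is continuous, because translation is continuous in $L^2(\R)$. By Mercer's theorem it is the covariance of a centred Gaussian element $X$ of $\Hil$, and
\begin{equation}\label{moments}
\E\|X_T\|_2^2\to\E\|X\|_2^2,\qquad
\E\langle X_T,\varphi\rangle^2\to\E\langle X,\varphi\rangle^2\quad(\varphi\in\Hil).
\end{equation}
For $\varphi\in\Hil$, let $Y_u=\int_0^t\varphi(s)^\top Z_{u+s}\,ds$. Then
\[
\langle X_T,\varphi\rangle=\frac1{\sqrt T}\int_0^T\big(Y_u^\top Z_u-\E\,Y_0^\top Z_0\big)du,\qquad
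4Y_u^\top Z_u=\|Y_u+Z_u\|^2-\|Y_u-Z_u\|^2.
\]
The components of $Y\pm Z$ are jointly stationary and Gaussian, and their covariances and cross-covariances are square integrable by Young's inequality. The covariances of the corresponding normalised integrals of squares thus converge, by Wick's formula and dominated convergence. The two results quoted above and \eqref{moments} give $\langle X_T,\varphi\rangle\tolaw\langle X,\varphi\rangle$.

Let $\Pi_k$ be the projection onto the first $k$ vectors of an orthonormal basis of $\Hil$. The Cram\'er-Wold device gives $\Pi_kX_T\tolaw\Pi_kX$. By \eqref{moments},
\[
\lim_{T\to\infty}\E\|X_T-\Pi_kX_T\|_2^2=\E\|X-\Pi_kX\|_2^2,
\]
and the right side tends to zero as $k\to\infty$. Hence $X_T\tolaw X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{kor:fbm}]
Apply \eqref{rv} to $B^H$ with $m=2$. Each entry of $r$ is a linear combination of fourth order differences of the functions $|s|^{2H_j}$. Thus $\|r(s)\|=\mathcal O(|s|^{2\max_jH_j-4})$ at infinity, and $r$ is square integrable. If $\Sigma_j$ is the $j$th column of $\Sigma$, then $a^\top V$ has the spectral density
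\[
\sigma^2|e^{i\omega h}-1|^4\sum_{j=1}^dc_j|\omega|^{-1-2H_j}\,|a^\top(i\omega+\Theta)^{-1}\Sigma_j|^2
\]
with constants $c_j>0$. If $a^\top\cov(V_0)a=0$, then the rational function $a^\top(z+\Theta)^{-1}\Sigma$ vanishes identically. Its expansion at infinity gives $a^\top\Theta^k\Sigma=0$ for all $k\ge0$, and so $a=0$ under \eqref{kalman}. Hence Theorem \ref{theo:gauss} applies.

If \eqref{kalman} fails, then by the Cayley-Hamilton theorem there is $a\ne0$ with $a^\top\Theta^k\Sigma=0$ for all $k\ge0$. By \eqref{solution}, $a^\top U=0$. Thus $\gamma(0)$ is singular, and the last assertion of Corollary \ref{kor:iff} applies.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BV} L.~A. Barboza and F.~G. Viens. Parameter estimation of Gaussian stationary processes using the generalized method of moments. \emph{Electron. J. Stat.}, 11:401--439, 2017.

\bibitem{BL} G.~K. Basak and P.~Lee. Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein-Uhlenbeck processes that are not necessarily stable. arXiv:0805.4535, 2008.

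\bibitem{Beauville} A.~Beauville. Determinantal hypersurfaces. \emph{Michigan Math. J.}, 48:39--64, 2000. arXiv:math/9910030.

\bibitem{CNN} S.~Campese, I.~Nourdin, and D.~Nualart. Continuous Breuer-Major theorem: tightness and nonstationarity. \emph{Ann. Probab.}, 48:147--177, 2020.

\bibitem{CGN} J.~Chen, G.~Gu, and C.~N. Nett. A new method for computing delay margins for stability of linear delay systems. \emph{Systems Control Lett.}, 26:107--117, 1995.

\bibitem{Lasso} Concentration inequalities and Lasso estimation for high-dimensional fractional Ornstein-Uhlenbeck processes. Preprint, arXiv:2612.28214, 2026.

\bibitem{DGP} R.~Dugo, G.~Giorgio, and P.~Pigato. The multivariate fractional Ornstein-Uhlenbeck process. arXiv:2408.03051, 2024.

\bibitem{IL} J.~Istas and G.~Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.

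\bibitem{Lien} J.~Lien, Y.-N. Kuo, H.~Ando, and S.~Kido. Colored-LIM: a data-driven method for studying dynamical systems with temporally correlated stochasticity. arXiv:2402.15184, 2024.

\bibitem{LPV} L.~Lucchese, M.~S. Pakkanen, and A.~E.~D. Veraart. Estimation and inference for multivariate continuous-time autoregressive processes. arXiv:2307.13020, 2023.

\bibitem{Millar} P.~W. Millar. A general approach to the optimality of minimum distance estimators. \emph{Trans. Amer. Math. Soc.}, 286:377--418, 1984.

\bibitem{PT} G.~Peccati and C.~A. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, pages 247--262. Springer, 2005.

\bibitem{RH} C.~O. Recke and N.~R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

\bibitem{VB} L.~Vandenberghe and S.~Boyd. Semidefinite programming. \emph{SIAM Rev.}, 38:49--95, 1996.

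\bibitem{V} M.~Voutilainen. Modeling and estimation of multivariate discrete and continuous time stationary processes. arXiv:1911.01065, 2019.

\bibitem{VVI} M.~Voutilainen, L.~Viitasaari, and P.~Ilmonen. Note on AR(1)-characterisation of stationary processes and model fitting. arXiv:1805.10948, 2018.

\bibitem{VVITT} M.~Voutilainen, L.~Viitasaari, P.~Ilmonen, S.~Torres, and C.~Tudor. Vector-valued generalised Ornstein-Uhlenbeck processes. arXiv:1909.02376, 2019. Theorem numbers refer to the arXiv version.

\bibitem{Willems} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.
\end{thebibliography}

\end{document}
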